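\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Copy}{\mathrm{Copy}}
\newcommand{\Sign}{\mathrm{Sign}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\bC}{\mathbb C}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bZ}{\mathbb Z}

\begin{document}

\title[Stable Tensor Networks for Topological Order]{Stable Tensor Network Representations of Two-Dimensional Topological Order}
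\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projected entangled pair states (PEPS) represent the ground states of two-dimensional topological models exactly, but in the standard representations an arbitrarily small change of the tensors can destroy the topological order. We show that this instability can be removed at constant cost. For the toric code, and for every Levin--Wen string-net model with algebraic $F$-symbols, we construct an exact PEPS for a ground state on the $L\times L$ torus, $L=2^jL_0$. Its bond dimension is independent of $L$, and it tolerates arbitrary perturbations of a fixed small relative size on all sites at once. The perturbed network has bounded sitewise condition numbers, and its local expectation values are Lipschitz in the tensors, uniformly in $L$. Up to error $\delta$, the perturbed state is obtained from the ground state by a four-layer circuit of range $\operatorname{polylog}(L/\delta)$. In this sense, every string-net phase contains an open set of PEPS of size-independent radius, and it contains injective PEPS with uniformly well-conditioned tensors. Our tensors depend on the site, and the constants are large.
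\end{abstract}

\maketitle

\section{Introduction}

Projected entangled pair states (PEPS) are the standard tensor network ansatz for two-dimensional quantum systems~\cite{CPSV}. In a computation their tensors are never exact, since they are rounded, truncated, or produced by an iterative method. Zhang and Solomonik~\cite{ZS} modelled such errors by sitewise perturbations, in which each tensor changes independently by a relative amount $\epsilon$ in Frobenius norm. They showed that the first-order error is governed by the norms of environment matrices. Since canonical forms of PEPS are hard to obtain, they suggested that a well-conditioned representation might be used instead. On $n$ sites, however, a worst-case bound on the error of the whole state is informative only for $\epsilon\ll 1/n$. In practice $\epsilon$ is fixed while $n$ grows, and one needs to know whether the perturbed network still describes the same physics.

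For topologically ordered states in two dimensions, the known results are negative. Chen, Zeng, Gu, Chuang and Wen~\cite{CZGCW} found that the usual PEPS for the toric code loses its topological order under arbitrarily small perturbations that break a symmetry of the virtual legs. Shukla, \c{S}ahino\u{g}lu, Pollmann and Chen~\cite{SSPC} found the same for the standard tensors of all string-net models. The reason is that a change of one tensor can create an anyon, and these anyons condense. Topological PEPS have therefore been regarded as a fine-tuned set of measure zero. Williamson, Delcamp, Verstraete and Schuch~\cite{WDVS} escaped this problem in three dimensions, where virtual charges can be loops. They gave a network for the 3D toric code that is stable under a generating set of uniform perturbations. In two dimensions all anyons are pointlike, and to our knowledge no stable representation was known. Existing robustness results concern perturbations that act on the physical legs~\cite{CMPS}, or strongly injective tensors~\cite{MZMAG}.

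We show that stable representations exist in two dimensions (Theorem~\ref{t.main}). The result applies to commuting projector models that have local topological order and an exact renormalization circuit with algebraic entries. These include the toric code and a representative of every string-net phase, abelian or not. On tori of side $L=2^jL_0$ we construct an exact PEPS for a ground state, with bond dimension at most $D$, for which every sitewise perturbation of size $\epsilon\le\epsilon_0$ is harmless. Neither $D$ nor $\epsilon_0$ depends on $L$, and the perturbation need not be random, uniform, or symmetric. All sitewise condition numbers stay bounded, local expectation values move by $O(\epsilon)$, and the state stays in its phase, in the sense that it is connected to the ground state by a shallow circuit of polylogarithmic range. As a consequence, injective PEPS, which are usually taken to exclude topological order (see for example~\cite{KLP}), occur in every string-net phase (Corollary~\ref{c.inj}). The tensors that we construct come from a finite list but vary from site to site, so the results of~\cite{CZGCW,SSPC} on uniform tensors are not contradicted. The constants are too large for direct numerical use.

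Section~\ref{s.prelim} contains the definitions. In Section~\ref{s.bounds} we call a network liftable if any change of $n$ tensors can be reproduced by a physical operator within distance $\operatorname{poly}(n)$ of them, and if it violates the Hamiltonian only near them. We prove that liftable networks are stable to all orders in $\epsilon$. The argument combines multiscale clusters, in the spirit of Fr\"ohlich and Spencer~\cite{FS}, with equations of Kirkwood--Salsburg type~\cite{GK}. It bounds the influence of one tensor on the rest of the state in trace norm, and the circuit is then assembled from local pieces, much as in~\cite{BK}.

In Section~\ref{s.gadget} we build error-detecting networks for arbitrary tensors with algebraic entries. In Section~\ref{s.peps} we use them to simulate the PEPS at each length scale inside the PEPS at the next finer scale, and we prove that the result is liftable. The construction draws on hierarchical simulation~\cite{Gacs,AB}, on cat states and postselected error detection~\cite{Shor,Knill}, and on the fact that a two-dimensional renormalization circuit is a PEPS of bounded bond dimension~\cite{BKE}. The closest earlier use of these ideas is by Anshu, Breuckmann and Nguyen~\cite{ABN} and by Harley, Witteveen and Malz~\cite{HWM}, who embed fault-tolerant circuits in injective PEPS to prove hardness results. They protect the output of a computation against a specific noise, with an overhead that grows with the circuit. Here an extended state is protected on its own lattice, against all perturbations, with constant overhead. Noise resilience of renormalization circuits and of planar circuits has also been studied in~\cite{KS,HK}.

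\section{Tensor Networks and Stability}\label{s.prelim}

We work on the torus $\Lambda=\Lambda_L=(\bZ/L\bZ)^2$ with the maximum-norm distance. The set of sites within distance $r$ of $A$ is written $A^{+r}$, a ball is a set $\{v\}^{+r}$, and the distance to the empty set is infinite. Each site carries $\bC^d$, and $\cH_L$ is the tensor product of these spaces. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. For $\phi\neq0$ we put $\langle O\rangle_\phi=\langle\phi,O\phi\rangle/\|\phi\|^2$.

A PEPS $\cT=(T_v)_{v\in\Lambda}$ has one tensor per site, with one physical leg and four bonds. It represents $\psi$ if its contraction is a nonzero multiple of $\psi$. The environment matrix $M_v$ is the linear map that sends the tensor at $v$ to the contraction, the other tensors being fixed.

\begin{definition}[$\epsilon$-perturbation~\cite{ZS}]
A PEPS $(\hat T_v)$ with the same shape as $\cT$ is an $\epsilon$-perturbation of $\cT$ if $\|\hat T_v-T_v\|_F\le\epsilon\|T_v\|_F$ for all $v$. We denote its contraction by $\hat\psi$ and its environment matrices by $\hat M_v$.
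\end{definition}

An $\epsilon$-perturbation can rotate every physical leg slightly, so for large $L$ we cannot ask that $\hat\psi$ be close to $\psi$ in norm. We ask for the following instead.

\begin{definition}[Stable network]\label{d.stable}
A PEPS representing a unit vector $\psi$ is stable with positive constants $\epsilon_0,C,c,\gamma$ if every $\epsilon$-perturbation with $\epsilon\le\epsilon_0$ has these properties.
\begin{itemize}
\item[(S1)] $\hat\psi\ne0$, and $\|\hat M_v\|\,\|\hat T_v\|_F\le C\|\hat\psi\|$ for all $v$.
\item[(S2)] Let $O$ be supported on an arbitrary set $S$. If a second $\epsilon$-perturbation, with contraction $\hat\psi'$, differs from the first only at $v$, then
\[
|\langle O\rangle_{\hat\psi'}-\langle O\rangle_{\hat\psi}|\le C\|O\|\,\frac{\|\hat T'_v-\hat T_v\|_F}{\|T_v\|_F}\,e^{-c\dist(v,S)^\gamma}.
\]
Moreover $|\langle O\rangle_{\hat\psi}-\langle O\rangle_\psi|\le C\epsilon|S|\,\|O\|$.
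\item[(S3)] For each $\delta\in(0,1)$ there is a unitary $U$ with $\big\|\hat\psi/\|\hat\psi\|-U\psi\big\|\le\delta$ that consists of four layers of gates. The gates in a layer have disjoint supports of diameter at most $C\log^{1/\gamma}(L/\delta)$.
\end{itemize}
\end{definition}

The ratio bounded in (S1) is the single-site amplification factor of~\cite{ZS}. Property (S3) is what we mean by saying that $\hat\psi$ lies in the phase of $\psi$.

\begin{definition}[Fixed-point model]\label{d.model}
Let $d=2^s$, $w\ge1$ and $L_0\ge100w^2$. A fixed-point model gives, for each $L=2^jL_0$, commuting orthogonal projectors $P_v$ supported in $\{v\}^{+w}$, $v\in\Lambda_L$, whose common range $\cG_L$ is nonzero. With $P_A=\prod_{v\in A}P_v$, we require the following.
\begin{itemize}
\item[(M1)] If $O$ is supported in a ball $Q$ of radius at most $L/3$, then $P_{Q^{+w}}OP_{Q^{+w}}$ is a scalar multiple of $P_{Q^{+w}}$.
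\item[(M2)] There is an isometry $J_L:\cH_L\to\cH_{2L}$ with $J_L\cG_L\subseteq\cG_{2L}$. It moves site $x$ to $2x$, puts $|0\rangle$ on the other sites, and applies at most $w$ layers of unitary gates of diameter at most $w$.
\item[(M3)] The projectors and gates come from one finite list of matrices with algebraic entries.
\end{itemize}
We fix any unit vector $\psi_{L_0}\in\cG_{L_0}$ with algebraic entries, and set $\psi_{2L}=J_L\psi_L$.
\end{definition}

\begin{example}[Toric code and string-nets]\label{e.lw}
Consider the toric code~\cite{Kitaev} or a Levin--Wen model~\cite{LW}. Regard a unit cell as a site, pad its dimension to a power of two, and let $P_v$ be the product of the terms in the cell and of the projector that excludes the padding.

Property (M1) is local topological order, which is proved for these models in~\cite{QW} and~\cite[Theorem A, axiom (LTO1)]{JNPW}. For (M2), see~\cite{AV} for the toric code. In general, an $F$-move and the insertion of a tadpole are local isometries that map ground states to ground states~\cite[Lemmas 1 and 2]{KRV}. On the dual triangulation they give edge flips and insertions of vertices, and a bounded number of parallel rounds of these moves subdivides every triangle into four.

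Property (M3) holds when the $F$-symbols are algebraic, and this is no restriction on the phase. Indeed, the unitary $F$-symbols with given fusion rules form a real algebraic set defined over $\bQ$. Each connected component contains an algebraic point, and by Ocneanu rigidity~\cite{ENO} all points of a component describe equivalent categories.
\end{example}

\begin{remark}
For these models (S3) is a strong condition. By (M1), the states in $U\cG_L$ agree on all balls of radius $L/3-4C\log^{1/\gamma}(L/\delta)$. Thus $\hat\psi/\|\hat\psi\|$ is within $\delta$ of a code space with the same degeneracy as $\cG_L$ and, for fixed $\delta$, with macroscopic distance. Conjugation by $U$ also carries the string operators of the model over to this space.
\end{remark}

\section{Worst-Case Perturbation Bounds for Liftable Networks}\label{s.bounds}

In an injective PEPS, a change of one tensor can be reproduced by an operator on its physical leg. We use a weaker property, in which the support of the operator may grow with the number of changed tensors.

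Let $\cT$ represent a unit vector $\psi\in\cG_L$. A \emph{defect} on $A\subseteq\Lambda$ is a family $a=(a_v)_{v\in A}$ of tensors with the shapes of the $T_v$, and $\|a\|=\prod_{v\in A}\|a_v\|_F/\|T_v\|_F$. Let $\Psi[a]$ be the contraction with $a_v$ in place of $T_v$ on $A$, divided by the scalar that makes $\Psi[\emptyset]=\psi$.

\begin{definition}[Liftable network]
Let $C_0\ge1$ and $\eta\ge2$. The network is $(C_0,\eta)$-liftable if the following hold.
\begin{itemize}
\item[(L1)] For each defect $a$ on $A\neq\emptyset$ there is an operator $O_a$ supported in $A^{+r}$, $r=C_0|A|^\eta$, such that $\|O_a\|\le C_0^{|A|}\|a\|$ and $\Psi[a,b]=O_a\Psi[b]$ for every defect $b$ on a (possibly empty) set disjoint from $A^{+r}$.
\item[(L2)] $P_v\Psi[b]=\Psi[b]$ whenever $b$ is a defect on $B$ and $\dist(v,B)>C_0$.
\end{itemize}
\end{definition}

\begin{theorem}[Stability of liftable networks]\label{t.stab}
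Suppose that commuting projectors $P_v$ supported in $\{v\}^{+w}$ satisfy \textup{(M1)}. Then a $(C_0,\eta)$-liftable PEPS for a ground state is stable. One can take $\gamma=1/(\eta+2)$, and the other constants depend only on $C_0$, $\eta$ and $w$.
\end{theorem}

For the rest of this section we rescale so that $\|T_v\|_F=1$, and we normalize all contractions as we did $\Psi$.

\subsection{Clusters}

Put $R(n)=\lambda n^\eta$ with $\lambda=10(C_0+w)$. Two nonempty sets $A,B$ are \emph{linked} if $\dist(A,B)\le R(\min(|A|,|B|))$. They remain linked if either is enlarged.

Given $F\subseteq\Lambda$, start from its singletons and merge linked parts as long as possible. By monotonicity, every part produced lies inside one part of any partition of $F$ into pairwise unlinked sets. The outcome is therefore the finest such partition, and we call its parts the \emph{clusters of $F$}. A set with exactly one part is called a \emph{cluster}. Three facts follow at once. The clusters of $F$ are clusters. Each cluster of a subset of $F$ lies in a cluster of $F$. A union of pairwise unlinked clusters has exactly these as its clusters.

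\begin{lemma}[Geometry of clusters]\label{l.geom}
A cluster with $n$ sites has diameter at most $R(n)/2$. At most $K^n$ such clusters contain a given site, where $K=56(2^\eta\lambda)^3$.
\end{lemma}

\begin{proof}
Two parts of sizes $p\le q$ are merged at distance at most $R(p)$. The first claim follows by induction from $(p+q)^\eta\ge q^\eta+3p^\eta$.

Each merge supplies an edge of length at most $R(p)$, and these edges form a spanning tree. The product of the numbers $p$ over all merges is at most $2^{n-1}/n$, by induction and the inequality $p\cdot\frac{2^{p-1}}{p}\cdot\frac{2^{q-1}}{q}\le\frac{2^{p+q-1}}{p+q}$. So the product of the edge lengths is at most $H=(2^\eta\lambda)^n$. A cluster through a given site is determined by one of at most $4^n$ rooted plane trees and a displacement $u\in\bZ^2\setminus\{0\}$ for each edge. The number of lists of displacements whose lengths have product at most $H$ is at most $H^3(\sum_{u\neq0}|u|^{-3})^{n-1}\le14^nH^3$.
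\end{proof}

For $W\ne\emptyset$, let $\cA(W)$ be the family of sets $A\supseteq W$ all of whose clusters meet $W$. Put $\chi_A(G)=1$ if no cluster of $G$ is linked to a cluster of $A$, and $\chi_A(G)=0$ otherwise. By M\"obius inversion,
\begin{equation}\label{e.mob}
\chi_A(G)=\sum_{Y\subseteq G}\mu_A(Y),\qquad\text{where}\quad \mu_A(Y)=\sum_{G\subseteq Y}(-1)^{|Y\setminus G|}\chi_A(G).
\end{equation}

\begin{lemma}[Sums over clusters]\label{l.sums}
If $\mu_A(Y)\ne0$, then every cluster $B$ of $Y$ satisfies $\dist(A,B)\le R(|B|)$. There is $y\in(0,1]$, depending only on $\lambda$ and $\eta$, such that
\begin{equation}\label{e.sumY}
\sum_Y|\mu_A(Y)|\,y^{|Y|}\le e^{|A|}.
\end{equation}
If $6K\theta\epsilon\le1$, then
\begin{equation}\label{e.sumA}
\sum_{A\in\cA(W)}\theta^{|A|}(3\epsilon)^{|A\setminus W|}\le(4K\theta)^{|W|}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a cluster $B$ of $Y$ is linked to no cluster of $A$. For $G\subseteq Y$, the clusters of $G$ are those of $G\cap B$ and those of $G\setminus B$. Hence $\chi_A(G)=\chi_A(G\setminus B)$, and the alternating sum $\mu_A(Y)$ vanishes. This proves the first claim. Since $|\mu_A(Y)|\le2^{|Y|}$, the sum in \eqref{e.sumY} is then at most
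\[
\exp\Big(|A|\sum_{n\ge1}(2R(n)+1)^2(2yK)^n\Big),
\]
which is at most $e^{|A|}$ for small $y$.

By Lemma~\ref{l.geom}, $\sum_{B\ni v}(2K)^{-|B|}\le1$, where $B$ ranges over clusters. Assigning each cluster of $A$ to its first site in $W$ gives $\sum_{A\in\cA(W)}(2K)^{-|A|}\le2^{|W|}$, which implies \eqref{e.sumA}.
\end{proof}

\subsection{The double-layer network}

Regard site tensors as vectors. Let $\tau_v=T_vT_v^\dagger$, $\hat\tau_v=\hat T_v\hat T_v^\dagger$ and $\Delta_v=\hat\tau_v-\tau_v$, so that the trace norm of $\Delta_v$ is at most $3\epsilon$. For an operator $O$ supported on $S$, the double-layer network is the multilinear form in one matrix per site that takes the value $\langle\Psi[a'],O\Psi[a]\rangle$ on the matrices $a_va_v'^\dagger$.

Let $X=(X_v)_{v\in W}$ be arbitrary matrices, and let $\|X\|$ be the product of their trace norms. For $F\supseteq W$, let $z_O(F;X)$ be the value of the form with $X_v$ on $W$, $\Delta_v$ on $F\setminus W$, and $\tau_v$ elsewhere. Put
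\[
\rho_O(W;X)=\sum_{F\supseteq W}z_O(F;X).
\]
This is the value with $X_v$ on $W$ and $\hat\tau_v$ elsewhere. In particular $\rho_O(\emptyset)=\langle\hat\psi,O\hat\psi\rangle$. We omit $X$ when $X_v=\Delta_v$, and we omit $O$ when it is the identity, in which case $S=\emptyset$. Singular value decompositions of the matrices, together with (L1), give
\begin{equation}\label{e.z}
|z(F;X)|\le C_0^{2|F|}\,\|X\|\,(3\epsilon)^{|F\setminus W|}.
\end{equation}

\begin{lemma}[Factorization]\label{l.fact}
Let $A\supseteq W$ be a union of clusters of $F$. Then
\[
z_O(F;X)=z(A;X)\,z_O(F\setminus A)
\]
if $O$ is the identity, or if $|A|\le m$ and $\dist(A,S)>2mR(m)$ for some $m$.
\end{lemma}

\begin{proof}
We first claim that $z_O(B\cup G)=z(B)z_O(G)$, with arbitrary matrices on $B\cup G$, whenever $B$ is a cluster at distance more than $R=R(|B|)$ from $G\cup S$. We may assume $G\cup S\ne\emptyset$, so $R<L/2$. By linearity it suffices to consider defects $a,a'$ on $B$ and $b,b'$ on $G$. The operators $O_a$ and $O_{a'}$ are supported in the ball $Q$ of radius $0.6R<L/3$ about a site of $B$. Every site of $Q^{+w}$ is at distance more than $0.4R-w>C_0+w$ from $G\cup S$. So $P_{Q^{+w}}$ commutes with $O$, and by (L2) it fixes $\Psi[b]$ and $\Psi[b']$. By (L1) and (M1),
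\[
\langle\Psi[a',b'],O\Psi[a,b]\rangle=\langle\Psi[b'],O\,P_{Q^{+w}}O_{a'}^\dagger O_aP_{Q^{+w}}\Psi[b]\rangle=\omega\,\langle\Psi[b'],O\Psi[b]\rangle,
\]
where $\omega=\langle\psi,O_{a'}^\dagger O_a\psi\rangle=\langle\Psi[a'],\Psi[a]\rangle$. This proves the claim.

If $O$ is the identity, use the claim to remove the clusters of $F$ in order of increasing size. It follows that $z$ is multiplicative over clusters.

In the second case, call a cluster $B$ of $F$ \emph{deep} if $|B|\le m$ and $\dist(B,S)>2|B|R(m)$. Remove the deep clusters in order of increasing size. The claim applies to each $B$ in turn. Indeed, a cluster at least as large as $B$ is at distance more than $R(|B|)$ from it, because the two are not linked. A smaller cluster $B'$ within distance $R(|B|)$ of $B$ has $\dist(B',S)>(2|B|-\frac32)R(m)>2|B'|R(m)$, so it is deep and has already been removed. All clusters of $A$ are deep, and comparing the resulting products for $F$ and $F\setminus A$ proves the lemma.
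\end{proof}

Write each $F\supseteq W\neq\emptyset$ as $A\cup G$, where $A$ is the union of the clusters of $F$ that meet $W$. This is a bijection onto the pairs with $A\in\cA(W)$ and $\chi_A(G)=1$. Therefore
\[
\rho_O(W;X)=\sum_{A\in\cA(W)}\sigma_O(A),\qquad \sigma_O(A)=\sum_{G}\chi_A(G)\,z_O(A\cup G;X).
\]
Substituting \eqref{e.mob} gives two expressions for $\sigma_O(A)$:
\begin{align}
\sigma_O(A)&=\sum_{Y\subseteq\Lambda\setminus A}\mu_A(Y)\,\rho_O(A\cup Y;X),\label{e.ks1}\\
\sigma_O(A)&=z(A;X)\sum_{Y\subseteq\Lambda}\mu_A(Y)\,\rho_O(Y).\label{e.ks2}
\end{align}
The first always holds, with $X$ extended by $\Delta_v$ outside $W$. The second holds whenever Lemma~\ref{l.fact} applies to $A$.

\subsection{Proof of Theorem~\ref{t.stab}}

Set $C_1=4KeC_0^2$, $C_2=8KeC_1$ and $\epsilon_0=y/(6C_2)$. For $\epsilon\le\epsilon_0$, the bound \eqref{e.sumA} holds with $\theta=eC_0^2$ and with $\theta=2eC_1$, and $3C_1\epsilon\le3C_2\epsilon\le y/2$.

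\smallskip
\noindent\emph{Proof of \textup{(S1)}.} Let $g=\max_Y|\rho(Y)|/y^{|Y|}$. Then $g>0$, because $z(\emptyset)=1$ is a linear combination of the $\rho(Y)$. For $W\neq\emptyset$, combining \eqref{e.ks2}, \eqref{e.z}, \eqref{e.sumY} and \eqref{e.sumA} gives
\[
|\rho(W;X)|\le g\,\|X\|\sum_{A\in\cA(W)}(eC_0^2)^{|A|}(3\epsilon)^{|A\setminus W|}\le g\,C_1^{|W|}\|X\|.
\]
In particular $|\rho(W)|\le g(y/2)^{|W|}$. The maximum defining $g$ is thus attained at the empty set, and $\|\hat\psi\|^2=g>0$.

Take $X_v=a_va_v^\dagger$. We find that inserting a defect $a$ on $W$ into the perturbed network gives a vector of norm at most $C_1^{|W|/2}\|a\|\,\|\hat\psi\|$. The case $|W|=1$ is (S1). By singular value decomposition and the Cauchy--Schwarz inequality, we also obtain, for every $O$,
\begin{equation}\label{e.apriori}
|\rho_O(W;X)|\le C_1^{|W|}\,\|X\|\,\|O\|\,\|\hat\psi\|^2.
\end{equation}

\smallskip
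\noindent\emph{Proof of \textup{(S2)}.} Subtract $\langle O\rangle_{\hat\psi}$ from $O$, which at most doubles its norm, and rescale it. We may then assume $\rho_O(\emptyset)=0$ and $\|O\|\,\|\hat\psi\|^2=1$. Define
\[
g(r)=\max\{|\rho_O(Y)|/y^{|Y|}:\dist(Y,S)\ge r\}.
\]
By \eqref{e.apriori} we have $|\rho_O(Y)|\le(y/2)^{|Y|}$, so $g(0)\le1$. Fix an integer $m\ge1$, put $h=3mR(m)$, and let $W\ne\emptyset$ satisfy $\dist(W,S)\ge r+h$ with $r\ge0$.

Consider first $A\in\cA(W)$ with $|A|\le m$. Then $A\subseteq W^{+R(m)/2}$, so \eqref{e.ks2} applies. If $\mu_A(Y)\ne0$ and $|Y|\le m$, then $Y\subseteq W^{+2R(m)}$ by Lemmas~\ref{l.geom} and~\ref{l.sums}, and hence $|\rho_O(Y)|\le g(r)y^{|Y|}$. If $|Y|>m$, then $|\rho_O(Y)|\le2^{-m}y^{|Y|}$. As in the proof of (S1), these sets $A$ contribute at most $(g(r)+2^{-m})C_1^{|W|}\|X\|$ to $|\rho_O(W;X)|$.

For $|A|>m$ we use \eqref{e.ks1}, \eqref{e.apriori} and \eqref{e.sumY}:
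\[
|\sigma_O(A)|\le(eC_1)^{|A|}(3\epsilon)^{|A\setminus W|}\|X\|\le2^{-m}(2eC_1)^{|A|}(3\epsilon)^{|A\setminus W|}\|X\|.
\]
By \eqref{e.sumA}, these sets contribute at most $2^{-m}C_2^{|W|}\|X\|$. Altogether,
\begin{equation}\label{e.rec}
|\rho_O(W;X)|\le\big(g(r)+2^{1-m}\big)\,C_2^{|W|}\,\|X\|.
\end{equation}

Taking $X_v=\Delta_v$ yields $g(r+h)\le\frac12g(r)+2^{-m}$, and so $g(mh)\le3\cdot2^{-m}$. Since $(m+1)h\le6\lambda m^{\eta+2}$, a last application of \eqref{e.rec} shows that
\[
|\rho_O(\{v\};X)|\le5C_2\,2^{-m}\|X\|\qquad\text{if }\dist(v,S)\ge6\lambda m^{\eta+2}.
\]
Choose the largest admissible $m$, or use \eqref{e.apriori} if there is none. This gives $|\rho_O(\{v\};X)|\le C\|X\|e^{-c\dist(v,S)^\gamma}$ with $\gamma=1/(\eta+2)$.

Now let $X_v=\hat\tau'_v-\hat\tau_v$, so that $\|X\|\le3\|\hat T'_v-\hat T_v\|_F\le6\epsilon$. Then $\langle\hat\psi',O\hat\psi'\rangle=\rho_O(\{v\};X)$. Also $\|\hat\psi'\|^2=\|\hat\psi\|^2+\rho(\{v\};X)\ge\frac12\|\hat\psi\|^2$ by \eqref{e.apriori}. This proves the first inequality in (S2). The second follows by perturbing the sites one at a time and summing over $v$.

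\smallskip
\noindent\emph{Proof of \textup{(S3)}.} Again perturb the sites one at a time, and let $\phi,\phi'$ be the normalized states before and after the step at $v$. The bound in (S2) holds for all operators supported outside $\{v\}^{+r}$. So the reduced states of $\phi$ and $\phi'$ on that region differ by at most $Ce^{-cr^\gamma}$ in trace norm. By Uhlmann's theorem and the Fuchs--van de Graaf inequality, there is a unitary $U_v$ supported in $\{v\}^{+r}$ with $\|\phi'-U_v\phi\|^2\le Ce^{-cr^\gamma}$. The ordered product $U$ of all the $U_v$ has error at most $L^2\sqrt C\,e^{-cr^\gamma/2}$. This is at most $\delta$ for an integer $r=O(\log^{1/\gamma}(L/\delta))$.

If $L<4r$, then $U$ is a single gate of the allowed size. Otherwise cut each axis into an even number of intervals with lengths between $2r$ and $4r$, and color the resulting boxes periodically with four colors. Order the sites color by color and box by box. The $U_v$ in one box multiply to a gate of diameter at most $6r$, and gates of the same color have disjoint supports. \qed

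\section{Error-Detecting Networks}\label{s.gadget}

In this section all legs are qubits. Fix an irrational algebraic number $\alpha$ and an integer $t\ge1$. The \emph{elementary tensors} are $u_\alpha=(1,\alpha)$ and, for $j=1,2,3$,
\[
\Copy_j(x_1,\dots,x_j)=[x_1=\dots=x_j],\qquad \Sign_j(x_1,\dots,x_j)=(-1)^{x_1\cdots x_j}.
\]
An \emph{elementary network} is a network of these tensors. The next lemma is a version of the universality of the ZH calculus~\cite{ZH}.

\begin{lemma}[Universality]\label{l.univ}
Every nonzero tensor with entries in $\bQ(\alpha)$ is a nonzero multiple of the contraction of an elementary network. If the entries are rational, then $u_\alpha$ is not needed.
\end{lemma}

\begin{proof}
Attaching $\Sign_2$ to one leg of $\Sign_3$ gives AND, attaching it to all legs of $\Copy_3$ gives XOR, and attaching it to $\Sign_1$ gives the constant $1$, each up to a factor $2$. With $\Copy_3$ as fan-out, we obtain every Boolean circuit. After clearing denominators we can write
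\[
T(x)=\sum_{\xi}f_0(x,\xi)\,(-1)^{f_1(x,\xi)}\,\alpha^{f_2(x,\xi)+\dots+f_n(x,\xi)},
\]
where $\xi$ ranges over bit strings and the $f_i$ are Boolean functions. Compute the $f_i$ by a circuit. Close its outputs with $|1\rangle$, $\Sign_1$ and copies of $u_\alpha$ respectively, and close the inputs $\xi$ with $\Copy_1$.
\end{proof}

Concatenating Steane's code~\cite{Steane} with itself gives an odd $N$ and a linear code $\mathsf C\subset\mathbb F_2^N$ with $\mathsf C^\perp=\mathsf C\cup(\mathsf C+\mathbf 1)$, such that every word of $\mathsf C+\mathbf1$ has weight more than $2t$. Define the encoding $V|x\rangle=\sum_{\xi\in\mathsf C}|\xi+x\mathbf 1\rangle$. The quantum code has distance more than $2t$, which means that
\begin{equation}\label{e.kl}
V^TEV\text{ is a multiple of the identity if $E$ acts on at most $2t$ qubits.}
\end{equation}
If $T$ has $j$ legs, we write $\bar T=V^{\otimes j}T$.

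\begin{definition}[Gadget]
A gadget for $T$ is an elementary network that contracts to a nonzero multiple of $\bar T$ and has the following property. If at most $t$ of its tensors are replaced by arbitrary ones, then the contraction lies in the span of the vectors $(E_1\otimes\dots\otimes E_j)\bar T$, where each $E_i$ acts on at most $t$ qubits of the $i$th encoded leg.
\end{definition}

Gadgets compose. Take a network with nonzero contraction $T$, and replace each tensor by a gadget and each wire by $N$ wires. The result is a gadget for $T$, because by \eqref{e.kl} the errors on the two ends of an internal wire contribute only a scalar.

\begin{lemma}[Existence of gadgets]\label{l.gadget}
Every elementary tensor has a gadget.
\end{lemma}

\begin{proof}
First let $T$ be $\Copy_j$ or $\Sign_j$. In this proof $X$, $Z$ and $CZ$ denote the usual qubit gates. The vector $T$ spans the joint fixed space of some commuting involutions $f$. For $\Copy_j$ these are $X^{\otimes j}$ and $Z_1Z_i$. For $\Sign_j$ they are $-X$ if $j=1$, and otherwise the operators that apply $X$ to one leg and $Z$ or $CZ$ to the remaining one or two legs.

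Arrange the $jN$ encoded qubits in $N$ columns, each containing one qubit of each leg. Since $\mathsf C\subset\mathsf C^\perp$, $\mathbf 1\in\mathsf C^\perp$ and $N$ is odd, we have $f^{\otimes N}V^{\otimes j}=V^{\otimes j}f$ for each $f$. Let $\Omega$ be the product of the operators $1+g$, where $g$ runs first over the stabilizer generators of the code on each leg, and then over the $f^{\otimes N}$. The range of $\Omega$ is $\bC\bar T$, and $\Omega\bar T\ne0$. Each $g$ fixes $\bar T$ and is a tensor product of invertible rational matrices $g_i$, one per column.

We implement $1+g$ as follows. Take a grid of copy tensors with $t+1$ rows and $N$ columns, with neighbors joined by wires. In column $i$, one extra leg of the grid controls whether $g_i$ is applied. The grid forces all control bits to be equal, so the contraction is $1+g$. Our network starts from a basis vector not annihilated by $\Omega$ and applies $\Omega$ in this way $t+1$ times. Each of its tensors belongs to one column and is rational, so it can be expanded by Lemma~\ref{l.univ}.

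Suppose at most $t$ tensors are replaced, and let $I$ be the set of their columns. Each grid has an intact row, so the control bits outside $I$ still agree. The corresponding factor therefore has the form $E\otimes1+E'\otimes\bigotimes_{i\notin I}g_i$, where $E$ and $E'$ act on the columns in $I$. It preserves the space
\[
\{E\bar T: E\text{ acts on the columns in }I\},
\]
because $\bigotimes_{i\notin I}g_i$ and $\bigotimes_{i\in I}g_i^{-1}$ agree on $\bar T$. One of the $t+1$ copies of $\Omega$ is intact, and its output lies in $\bC\bar T$. The final output thus lies in the displayed space, and the network is a gadget. By composition and Lemma~\ref{l.univ}, every nonzero rational tensor has a gadget.

It remains to treat $u_\alpha$. Let $p$ be the minimal polynomial of $\alpha$, of degree $n\ge2$. Let $\Gamma$ be the companion matrix of $p$ with eigenvector $v=(1,\alpha,\dots,\alpha^{n-1})$, and put $q(x)=p(x)/(x-\alpha)$. Then $q(\Gamma)$ has range $\bC v$ and does not annihilate $v$. Choose a rational vector $\zeta$ with $q(\Gamma)\zeta\ne0$. Let $\Theta(i_0,\dots,i_t;\cdot)$ be the first two coordinates of $\Gamma^{i_0+\dots+i_t}\zeta$, with the indices written in binary. This is a rational tensor. Contracting its first $t+1$ indices with the coefficient vectors of polynomials $q_0,\dots,q_t$ gives the first two coordinates of $q_0(\Gamma)\cdots q_t(\Gamma)\zeta$. The result is a multiple of $u_\alpha$ as soon as one $q_i$ is a multiple of $q$, and it is nonzero if all $q_i$ equal $q$.

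Take a gadget for $\Theta$, and attach to each of these $t+1$ encoded indices any elementary network for the encoded coefficient vector of $q$. After at most $t$ replacements, one of these networks is intact, and by \eqref{e.kl} it supplies a multiple of $q$. So the output is in the span of the vectors $EVu_\alpha$ with $E$ acting on at most $t$ qubits.
\end{proof}

\section{Stable PEPS for Topological States}\label{s.peps}

Fix a fixed-point model. Choose $\alpha$ so that $\bQ(\alpha)$ contains the entries of its projectors, its gates and $\psi_{L_0}$. Set $t=19+s$. We say that a PEPS has \emph{load} at most $\beta$ if each site tensor is the contraction of an elementary network with at most $\beta$ tensors. A wire passing through a site counts as $\Copy_2$. A PEPS of bounded load has bounded bond dimension, and its tensors come from a finite list.

\subsection{The construction}

Let $\ell=2^k$, where $k\ge2$ is chosen below, and let $L=\ell L'$. Divide $\Lambda_L$ into $\ell\times\ell$ blocks, indexed by $x\in\Lambda_{L'}$, and let $\pi$ send a site to its block. Suppose that $\cT'$ represents $\psi_{L'}$ with load at most $\beta$. Let $J$ be the product of the $k$ isometries in (M2) that lead from $L'$ to $L$. Then $\psi_L=P_\Lambda J\psi_{L'}$, and we build a PEPS $\cT$ for $\psi_L$ by superimposing one layer for each of these three factors.

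\smallskip
\noindent\emph{Simulation layer.} Replace each elementary tensor in $T'_x$ by its gadget, and apply an elementary network for $V^T$ to each encoded physical qubit. This gives a network $G_x$ with at most $c_1\beta$ tensors, where $c_1$ does not depend on $k$ or $\beta$. It contracts to a multiple of $T'_x$ with its bond qubits encoded. Joining the $G_x$ along their bonds gives a multiple of $\psi_{L'}$.

Assume $c_1\beta<\ell$, and put the $i$th tensor of $G_x$ at the site $\ell x+(i,i)$. Draw each wire as a horizontal segment followed by a vertical one, inside the blocks of its endpoints. The $s$ physical wires of $G_x$ end at the corner $\ell x$. A horizontal segment through a given site starts at one of at most three tensors, namely those in the same row of the same block or of a neighboring block. Each tensor has at most three legs. A similar count applies to vertical segments, so a site meets at most $18+s$ wires and at most one tensor.

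\smallskip
\noindent\emph{Refinement layer.} The circuit $J$ takes its inputs at the corners. Its stages act on the sublattices of spacing $2^{k-1},\dots,2,1$. Place each gate at a site of its support, and draw its wires along the lines of its sublattice. By Lemma~\ref{l.univ}, each stage adds a bounded load.

\smallskip
\noindent\emph{Projection layer.} Finally apply all the $P_v$, in a fixed order. This also adds a bounded load. The layer does not change the unperturbed state, but it will give (L2).

\smallskip
The load of $\cT$ is at most $c_2k$, where $c_2$ does not depend on $k$ or $\beta$. To start the recursion, for $L_0\le L<\ell L_0$ we place a fixed network for $\psi_{L_0}$ at one site and apply fewer than $k$ stages of refinement. After enlarging $c_2$, these \emph{initial networks} also have load at most $c_2k$. Now fix $k$ with $c_1c_2k<2^k$, and put $\beta=c_2k$. The construction can then be repeated indefinitely, and it gives a PEPS $\cT_L$ for $\psi_L$ with load at most $\beta$ for every $L=2^jL_0$.

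\begin{lemma}[Lifting of defects]\label{l.lift}
There is $C_0$, independent of $L$, such that every $\cT_L$ is $(C_0,k)$-liftable.
\end{lemma}

\begin{proof}
Constants in this proof may depend on the model, on $\psi_{L_0}$ and on $\ell$, but not on $L$ or on the defects. By multilinearity it suffices to treat defects that consist of standard basis tensors. This costs a constant factor per defective site in the norm bound. The scalars in Lemmas~\ref{l.univ} and~\ref{l.gadget} come from a finite list and also cost a constant factor per defective site.

A basis tensor is a product over its legs. Its effect is therefore to replace every tensor, gate and piece of wire located at that site by a basis tensor, where wires internal to the site receive the index $0$. The three layers remain separate, and
\[
\Psi[a]=\Pi[a]\,J[a]\,\Sigma[a].
\]
Here $\Sigma[a]\in\cH_{L'}$ is the contraction of the simulation layer, normalized by $\Sigma[\emptyset]=\psi_{L'}$. The map $J[a]$ is the circuit $J$ with operators of norm at most $1$ inserted near the defective sites, since a replaced gate is the original gate followed by such an operator. The operator $\Pi[a]$ is an ordered product of intact projectors and of matrix units that act near the defective sites. We call these matrix units faulty factors.

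\smallskip
\noindent\emph{Property \textup{(L2)}.} If $v$ is farther than a suitable constant $c_3$ from $B$, then $P_v$ is an intact factor of $\Pi[b]$ and commutes with all other factors. Hence $P_v\Psi[b]=\Psi[b]$. Taking $c_3\ge\ell L_0$ makes the statement trivial for the initial networks.

\smallskip
\noindent\emph{Property \textup{(L1)}.} For a large constant $c_*$, define $r(0)=0$, $\nu(0)=1$, and
\[
r(n)=\ell\,r(\lfloor n/2\rfloor)+c_*,\qquad \nu(n)=c_*^{\,n}\,\nu(\lfloor n/2\rfloor)\qquad(n\ge1).
\]
Then $r(n)\le2c_*n^k$ and $\nu(n)\le c_*^{2n}$. We prove (L1) with radius $r(|A|)$ and norm bound $\nu(|A|)\|a\|$, by induction along the construction. For the finitely many initial networks, $A^{+c_*}$ is the whole torus, and we take $O_a=\Psi[a]\psi^\dagger$.

For the inductive step let $|A|=n$, $r'=r(\lfloor n/2\rfloor)$ and $\nu'=\nu(\lfloor n/2\rfloor)$. Let $b$ be a defect on $B$ with $\dist(A,B)>\ell r'+c_*$. We pass through the three layers in turn. None of the operators that we construct from $a$ will depend on $b$.

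\smallskip
\noindent\emph{Step 1: simulation.} Let $A'$ be the set of blocks containing at least two sites of $A$, so that $|A'|\le n/2$. Let $B'=\pi(B)$. For large $c_*$ we have $\dist(\pi(A),B')>r'+1$.

Suppose that block $x$ contains exactly one site of $A$. Absorb each cut wire into an endpoint in $G_x$. Then at most $t$ tensors of $G_x$ are replaced. By the gadget property, the block contracts to a combination of terms of the following form: the tensor $T'_x$ with encoded bonds, an error on at most $t$ qubits of each encoded bond qubit, and an arbitrary operator on the physical leg. The last operator accounts for replacements in the networks for $V^T$. A block in $A'\cup B'$ contracts to some tensor about which we assume nothing.

Now contract the encoded bond qubits. There are three cases.
\begin{itemize}
\item If neither end is in $A'\cup B'$, then \eqref{e.kl} leaves an ordinary bond of $\cT'$ and a scalar.
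\item If exactly one end is in $A'\cup B'$, we absorb the encoding and the error from the other end into its tensor, which again leaves an ordinary bond.
\item If both ends are in $A'$, or both in $B'$, we sum over the $2^N$ values of the encoded bond. In each term we reconnect the two tensors by a qubit whose index is $0$ on both sides.
\end{itemize}
No block of $\pi(A)$ is adjacent to one of $B'$, so the expansions caused by $a$ and by $b$ are independent. Writing $\Psi'$ for contractions of $\cT'$, we obtain
\begin{equation}\label{e.sim}
\Sigma[a,b]=\sum_{i,j}O_i\,\Psi'[a_i',b_j'],\qquad \Sigma[b]=\sum_j\Psi'[b_j'].
\end{equation}
The operators $O_i$ on $\pi(A)$ and the defects $a_i'$ on $A'$ depend only on $a$, and the defects $b'_j$ on $B'$ depend only on $b$. At most $n$ blocks meet $A$, and the expansion of each comes from a finite list. Hence $\sum_i\|O_i\|\,\|a_i'\|\le c_4^{\,n}$.

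The induction hypothesis gives $\Psi'[a_i',b_j']=O_{a_i'}\Psi'[b_j']$, where $O_{a_i'}$ is a scalar if $A'$ is empty. Therefore $\Sigma[a,b]=O'\Sigma[b]$, where $O'=\sum_iO_iO_{a_i'}$ is supported in $\pi(A)^{+r'}$ and has norm at most $c_4^{\,n}\nu'$.

\smallskip
\noindent\emph{Step 2: refinement.} The circuit $J$ spreads supports by at most $w^2\ell$. Move $O'$ and the insertions caused by $a$ to the output of the circuit, conjugating them by the gates they pass. For large $c_*$ they never meet an insertion caused by $b$. Thus
\[
J[a,b]\,O'=O''J[b],
\]
where $\|O''\|\le\|O'\|$ and $O''$ is supported in $A^{+(\ell r'+c_5)}$. We choose $c_5$ so that this set also contains the supports of the faulty factors of $\Pi[a]$. In the same way, $J[b]=O_b'J$ with $O_b'$ supported in $B^{+c_5}$.

\smallskip
\noindent\emph{Step 3: projection.} Put $\phi=J[b]\Sigma[b]$ and $A^*=A^{+(\ell r'+c_5+w)}$. We claim that $P_{A^*}\phi=\phi$.

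Let $v\in A^*$. The positive operator $J^\dagger(1-P_v)J$ is supported in the ball $Q\subset\Lambda_{L'}$ of radius $3w^2\le L'/3$ about $\pi(v)$, and it annihilates $\psi_{L'}$. By (M1), $(1-P_v)JP_{Q^{+w}}=0$. For large $c_*$, the set $Q^{+w}$ is farther than $c_3$ from $B'$. So \eqref{e.sim} and (L2) for $\cT'$ give $P_{Q^{+w}}\Sigma[b]=\Sigma[b]$. Hence $P_v$ fixes $J\Sigma[b]$. It also commutes with $O_b'$, and the claim follows.

Call a factor of $\Pi[a,b]$ \emph{near} if it is an intact $P_v$ with $v\in A^*$ or a faulty factor caused by $a$. Call the other factors \emph{far}. Each near factor commutes with each far factor, since either both are intact projectors or their supports are disjoint. The far factors also commute with $O''$. Keeping the order within each group, we get
\[
\Pi[a,b]=\Pi_{\rm near}\Pi_{\rm far},\qquad \Pi[b]=\Pi_{\rm far}P_{A^*},\qquad\|\Pi_{\rm near}\|\le1.
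\]
Consequently
\[
\Psi[a,b]=\Pi_{\rm near}\Pi_{\rm far}O''\phi=\Pi_{\rm near}O''\,\Pi_{\rm far}P_{A^*}\phi=\Pi_{\rm near}O''\,\Psi[b].
\]
The operator $O_a=\Pi_{\rm near}O''$ is supported in $A^{+(\ell r'+c_5+2w)}$ and has norm at most $c_4^{\,n}\nu'$. The constants $c_3,c_4,c_5$ do not depend on $c_*$, so a large enough $c_*$ closes the induction.
\end{proof}

\subsection{Stability and its consequences}

\begin{theorem}[Stable representation of topological order]\label{t.main}
Fix a fixed-point model and its states $\psi_L$, as in Definition~\ref{d.model}. For example, take the toric code or a Levin--Wen model with algebraic $F$-symbols. There are positive constants $D,\epsilon_0,C,c,\gamma$ such that, for every $L=2^jL_0$, the state $\psi_L$ is represented exactly by a PEPS on $\Lambda_L$ that has bond dimension $D$ and is stable with constants $\epsilon_0,C,c,\gamma$. Its tensors come from a finite list independent of $L$.
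\end{theorem}

\begin{proof}
The bonds of $\cT_L$ have dimension at most $D=2^{3\beta}$. Pad them with zeros to dimension exactly $D$. This preserves liftability, with a larger $C_0$. Indeed, on a bond with one defective end only the original indices contribute. A bond with two defective ends can be expanded into $D$ terms of the original shape, as in Step 1 above. Now apply Lemma~\ref{l.lift} and Theorem~\ref{t.stab}.
\end{proof}

Thus, among all PEPS of bond dimension $D$, the phase of $\psi_L$ contains a product of balls, one per site, whose radius does not shrink with $L$. No symmetry of the virtual legs has to be enforced.

\begin{corollary}[Constant precision]
In Theorem~\ref{t.main}, all tensor entries can be rounded to a number of binary digits that is independent of $L$, and the resulting state satisfies \textup{(S1)--(S3)}.
\end{corollary}

\begin{proof}
The tensors come from a finite list, so a fixed precision gives an $\epsilon_0$-perturbation.
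\end{proof}

A PEPS is injective if each tensor is injective as a linear map from its four bonds to its physical leg.

\begin{corollary}[Injective PEPS with topological order]\label{c.inj}
In the setting of Theorem~\ref{t.main}, add an ancilla of dimension $D^4+1$ to every site. For every $L=2^jL_0$ there is an injective PEPS of bond dimension $D$ whose state satisfies \textup{(S3)} with $\psi=\psi_L\otimes|0\rangle^{\otimes L^2}$. The condition numbers of its tensors, as linear maps, and the constants in \textup{(S3)} are bounded independently of $L$.
\end{corollary}

\begin{proof}
The projectors $P_v\otimes|0\rangle\langle0|_v$ satisfy (M1). The tensors $T_v\otimes|0\rangle$ form a liftable network for them: expand a defect in the basis of the ancillas, and tensor each resulting $O_a$ with the corresponding operators $|i\rangle\langle0|$. Theorem~\ref{t.stab} gives a threshold $\epsilon_0$ for this network that is independent of $L$.

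Let $\iota$ be an isometry from the four bonds into the subspace where the ancilla is orthogonal to $|0\rangle$. Then
\[
\hat T_v=T_v\otimes|0\rangle+\epsilon_0D^{-2}\|T_v\|_F\,\iota
\]
is an $\epsilon_0$-perturbation, and $\hat T_v^\dagger\hat T_v=T_v^\dagger T_v+\epsilon_0^2D^{-4}\|T_v\|_F^2\,I$. Its condition number is at most $(1+D^4/\epsilon_0^2)^{1/2}$.
\end{proof}

\section{Conclusion}

The sensitivity of two-dimensional topological PEPS to their tensors is a property of the standard representations, and it can be removed without changing the state or the lattice. With a constant increase in bond dimension, a representative of every string-net phase has a network that is well conditioned at every site and stays in its phase under all small sitewise perturbations. The mechanism is that moving anyons a distance $r$ apart requires changing a number of tensors that grows as a power of $r$, where two tensors sufficed before. Theorem~\ref{t.stab} shows that such a property controls the error to all orders, and it applies to any liftable network.

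Several questions remain. Our networks are hierarchical, and we do not know whether a single translation-invariant tensor can be stable in two dimensions. We also do not know whether (S3) can be strengthened to a path of gapped quasi-local Hamiltonians. Finally, our constants come from a general-purpose encoding. For computations it would be useful to find the smallest bond dimension at which the toric code has a stable representation.

\end{document}
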